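# Minimax AUC Fairness: Provable Local Optimality at the Optimal Sample Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax AUC fairness trains a scoring function by minimizing the largest of its intra-group and inter-group AUC risks. Yang, Ko, Varshney and Ying (2023) give an $O(\epsilon^{-8})$ stochastic bound for finding an $\epsilon$-stationary point of this objective, and variance reduction lowers the cost to $O(\epsilon^{-5})$. A stationary point, however, may be a saddle from which all the risks can be reduced together. We prove a guarantee of local optimality. With Lipschitz Hessians and mean-square smooth samples, $\tilde O(\epsilon^{-4})$ stochastic first-order calls locate a scorer whose worst risk cannot be reduced at slope greater than $\epsilon$ by any move of length up to order $\sqrt\epsilon$. Stationarity gives this only for moves of length $O(\epsilon)$. The bound is polylogarithmic in the number of parameters and needs no constraint qualification. It is optimal up to logarithms, because stationarity alone requires $\Omega(\epsilon^{-4})$ samples on a two-group AUC problem. We also give bounds for any fixed number of groups.

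## 1 Introduction

A scoring function can rank well within each protected group and still place the qualified members of one group below the unqualified members of another (Kallus and Zhou 2019). Yang et al. (2023) therefore minimize the maximum $P$ of the four AUC risks that two groups generate. Their main theorem states that stochastic gradient descent with mirror ascent reaches an $\epsilon$-stationary point of the Moreau envelope of $P$ in $O(\epsilon^{-8})$ iterations.

Stationarity is a weak certificate of fairness. Take the scorer $f_\theta(x)=\theta_1\tanh\langle\theta_2,x\rangle$ with the logistic loss. The point $\theta=0$ gives everyone the same score and is exactly stationary. Yet suppose that, along some direction $v$, the positive mean of each group exceeds the negative mean of each group. Then moving to $(t,tv)$ lowers all four risks by order $t^2$. This leads to our question:

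> *How many samples are needed to find a scorer whose worst risk no nearby scorer can appreciably improve?*

The usual test for a saddle looks for negative curvature in a weighted risk, and it fails here. In polar coordinates on $\mathbb R^2$, consider the quadratic forms $\|x\|^2(\cos(2\varphi+2\pi j/3)-1/4)$, $j=0,1,2$. The origin strictly minimizes their maximum, although every convex combination of them has negative trace.

Our contributions are the following.

1. We give a first-order method that establishes approximate optimality on a ball of radius of order $\sqrt\epsilon$ with $\tilde O(\epsilon^{-4})$ calls. This holds for up to seven risks, and so for the two-group problem, with polylogarithmic dependence on the dimension $d$.
2. We prove a matching lower bound on an AUC instance with the logistic loss. In the worst case, local optimality thus costs no more than stationarity, up to logarithms.
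3. For any fixed number $K$ of risks, we obtain the same guarantee with $\tilde O(\epsilon^{-4}+d\epsilon^{-5/2})$ calls. For $K\ge8$, a smaller ball gives the nearly dimension-free bound $\tilde O(\epsilon^{-5+12/(K+5)})$.

### Related Work

**Stationary Points of Minimax Problems.** The $\epsilon^{-8}$ analysis goes back to Lin, Jin and Jordan (2020). Zhang, Aybat and Gürbüzbalaban (2022) obtain $O(\epsilon^{-6})$ for general nonconvex-concave problems. Wu, Gu and Yang (2026) show that this is tight for zero-respecting methods, using a high-dimensional dual variable. For convex functions of smooth expectations, which include $P$, Zhang and Xiao (2022) and Tran-Dinh, Pham and Nguyen (2020) use smooth samples to obtain $O(\epsilon^{-5})$, written here for the unsquared stationarity measure. None of these results excludes saddles.

**Escaping Saddles.** For one smooth function, negative curvature can be found from gradient differences (Xu, Jin and Yang 2018; Allen-Zhu and Li 2018). For nonsmooth objectives, two works are closest to ours. Cartis, Gould and Toint (2020) measure optimality by the decrease of a Taylor model over a ball. Our criterion is of this kind, but their method uses exact values and full derivative tensors. Davis, Díaz and Drusvyatskiy (2022) escape saddles of the Moreau envelope. They assume that the envelope itself has a Lipschitz Hessian near almost critical points, which smoothness of the risks does not imply.

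**Quadratic Subproblems.** Eigenvector computations solve the trust-region problem in nearly linear time (Hazan and Koren 2016), by way of an exact convex relaxation. With several quadratics that relaxation is inexact, although explicit instances with a fixed number of constraints remain polynomially solvable (Bienstock 2016). Our subproblem analysis borrows the index bound for degenerate minima of Arutyunov (1998) and the polytope approximation of Dudley (1974).

## 2 The Minimax Framework and Local Optimality

Let $f_\theta$, $\theta\in\mathbb R^d$, be a scoring function and $\ell$ a surrogate loss. A sample $\xi$ contains one positive example $x^{z+}$ and one negative example $x^{z-}$ from each group $z$. Put
$$R_{z,z'}(\theta;\xi)=\ell\big(f_\theta(x^{z+})-f_\theta(x^{z'-})\big),\qquad R_{z,z'}(\theta)=\mathbb E_\xi R_{z,z'}(\theta;\xi).$$
Sampling from the training set gives the empirical risks of Yang et al. (2023), and sampling from the population gives the population risks. Our results cover both. We index the pairs by $i=1,\dots,K$, so two groups give $K=4$. The upper bounds apply to any $K\ge2$ risks. The objective and its Moreau envelope are
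$$P(\theta)=\max_iR_i(\theta),\qquad P_{1/2L}(\theta)=\min_{\theta'}\{P(\theta')+L\|\theta'-\theta\|^2\}.$$
A *call* returns the $K$ sampled values and gradients at one pair $(\theta,\xi)$. Both are unbiased. Our method evaluates each sample at no more than two points.

If $\|\nabla P_{1/2L}(\theta)\|\le\epsilon$, then some $\hat\theta$ within $\epsilon/2L$ of $\theta$ has a subgradient of norm at most $\epsilon$ (Davis and Drusvyatskiy 2019). For $L$-smooth risks this yields
$$P(\hat\theta+u)\ge P(\hat\theta)-\epsilon\|u\|-\tfrac L2\|u\|^2,$$
which bounds the slope by $O(\epsilon)$ only when $\|u\|=O(\epsilon)$. We aim to remove the quadratic term on a much larger ball.

## 3 A Two-Phase Algorithm with Local Optimality Guarantee

Fix $\gamma=10^{-3}$.

> **Algorithm 1: LocalMinimaxAUC**
>
> 1. **Inputs:** starting point $\theta=\theta_0$, tolerance $\epsilon$, radius $r$
> 2. Set $\mathcal S_1=\{3r\}$ and $\eta_1=\epsilon/600$
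> 3. Set $\mathcal S_2=\{2^{-j}r: j=0,1,\dots,\ 2^{-j}r>\epsilon/4L\}$ and $\eta_2=\epsilon/8$
> 4. **for** phase $p=1,2$, **repeat**
> 5. &emsp; Estimate all $R_i(\theta)$ within $\gamma\eta_p\min\mathcal S_p$ by `Track`
> 6. &emsp; Run `Probe`$(\theta,s,\eta_p)$ for each $s\in\mathcal S_p$
> 7. &emsp; If any probe returns a step, choose one such step $u$ and set $\theta\leftarrow\theta+u$
> 8. **until** no probe returns a step
> 9. **Output:** $\theta$

The routine `Track` (Lemma A.1) updates the risk estimates along the path and is restarted in each phase. The routine `Probe` minimizes a quadratic model of $P$ globally over a subspace. The first phase may travel far, but it needs only coarse risk estimates. The second needs accuracy of order $\epsilon^2$, but the first phase confines it to a short path.

We use the following conditions, for all $i,\theta,\theta'$.

**Assumption 1.** $\|\nabla R_i(\theta)\|\le G$ and $P(\theta_0)-\inf P\le\Delta$.

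**Assumption 2.** $\nabla R_i$ is $L$-Lipschitz.

**Assumption 3.** $R_i(\theta;\xi)$ and $\nabla R_i(\theta;\xi)$ have variance at most $\sigma^2$.

**Assumption 4.** $\nabla^2R_i$ is $\rho$-Lipschitz in operator norm.

**Assumption 5.** $\mathbb E\|\nabla R_i(\theta;\xi)-\nabla R_i(\theta';\xi)\|^2\le L^2\|\theta-\theta'\|^2$.

Assumptions 1–3 are those of Yang et al. (2023), with bounded risks relaxed to a bounded initial gap. The other two are additional. Assumption 4 is the usual condition for second-order guarantees. Assumption 5 is the usual condition for variance reduction, and we need it only to lower the cost of a probe.

Below, $O(\cdot)$ hides constants depending on $G,\Delta,L,\sigma,\rho,K$, and $\tilde O(\cdot)$ also hides powers of $\log(2d/\epsilon\delta)$, where $\delta$ is the failure probability. Define
$$\mathcal C(\beta)=\begin{cases}\beta^{-2}\min\{d,\beta^{-(K-1)/2}\}&\text{if Assumption 5 holds},\\ d^3\beta^{-4}&\text{otherwise.}\end{cases}$$

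**Proposition 1.** *Let Assumptions 1–4 hold, and suppose $\beta=\eta/(Ls)\le1$ and $\rho s^2\le\gamma\eta$. Given all $R_i(\theta)$ within $\gamma\eta s$, `Probe`$(\theta,s,\eta)$ uses $O(1+\eta^{-2}+\mathcal C(\beta))$ calls, up to powers of $\log(2d/\beta\delta)$. With probability at least $1-\delta$, one of the following holds:*

- *it returns $u$ with $\|u\|\le2s$ and $P(\theta+u)\le P(\theta)-\eta s/12$;*
- *it returns no step, and $P(\theta+u)\ge P(\theta)-\eta s$ for all $\|u\|\le s$.*

**Theorem 2 (Local optimality).** *Let Assumptions 1–4 hold, let $\epsilon,\delta\in(0,1)$, and let $\epsilon/L\le r\le10^{-4}\sqrt{\epsilon/\rho}$. With probability at least $1-\delta$, Algorithm 1 stops after*
$$\tilde O\Big(\frac1{\epsilon^3r^2}+\frac{\mathcal C(\epsilon/r)}{\epsilon r}\Big)\tag{1}$$
*calls, and its output satisfies*
$$P(\theta+u)\ge P(\theta)-\frac\epsilon4\max\Big\{\|u\|,\frac\epsilon{2L}\Big\}\quad\text{for all }\|u\|\le r.\tag{2}$$
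*Consequently $\|\nabla P_{1/2L}(\theta)\|\le\epsilon$, and some $\hat\theta$ with $\|\hat\theta-\theta\|\le\epsilon/2L$ satisfies*
$$P(\hat\theta+u)\ge P(\hat\theta)-\epsilon\|u\|\quad\text{for all }\|u\|\le r/2.\tag{3}$$

For small $\epsilon$, substitution in (1) gives these bounds.

| Number of risks | Assumptions | Order of $r$ | Calls |
|---|---|---|---|
| $K\le7$, including two-group AUC | 1–5 | $\sqrt\epsilon$ | $\tilde O(\epsilon^{-4})$ |
| any fixed $K$ | 1–5 | $\sqrt\epsilon$ | $\tilde O(\epsilon^{-4}+d\epsilon^{-5/2})$ |
| any fixed $K$ | 1–4 | $\sqrt\epsilon$ | $\tilde O(\epsilon^{-4}+d^3\epsilon^{-7/2})$ |
| $K\ge8$ | 1–5 | $\epsilon^{(K-1)/(K+5)}$ | $\tilde O(\epsilon^{-5+12/(K+5)})$ |

In the first row, the second term of (1) is $O(\epsilon^{-(K+9)/4})$. The exponent 4 cannot be lowered.

**Theorem 3 (Lower bound).** *For every sufficiently small $\epsilon$ there is a pair of two-group AUC problems, with logistic loss and $d=1$, that satisfy Assumptions 1–5 with all constants equal to 1 and have the following property. Any algorithm achieving $|P'_{1/2L}(\theta)|\le\epsilon$ with probability at least $2/3$ on both needs a budget of $\Omega(\epsilon^{-4})$ samples. This holds even if each sample may be evaluated at arbitrarily many points.*

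The proofs are in the appendices. The main step shows that a descent move, if one exists, can be found in a subspace spanned by the gradients and by approximate low eigenvectors of weighted models. Noisy eigenvectors are accurate only in Rayleigh quotient and need not be close to true ones. A logarithmic penalty on the distance to the subspace shows that this accuracy is enough.

**Remark 1 (Relation to the earlier guarantee).** We always have $\|\nabla P_{1/2L}\|\le G$. Halting at the budget (1) with $\delta\le\epsilon/G$ therefore gives $\mathbb E\|\nabla P_{1/2L}(\theta)\|\le2\epsilon$, the guarantee of Yang et al. (2023). Letting $u\to0$ in (3) gives their small subgradient at a nearby point. If all risks coincide and $r$ is maximal, (3) also gives the familiar condition $\nabla^2P(\hat\theta)\succeq-O(\sqrt{\rho\epsilon})I$.

**Remark 2 (Scope).** We count oracle calls in exact arithmetic, and the bounds do not depend on the size of the training set. The constants are large and grow quickly with $K$, and the finite-difference increments are very small. The acceptance test in `Probe` is a feasibility problem with $K$ quadratic constraints and a ball constraint. It has slack, so the polynomial-time approximate solver of Bienstock (2016) applies. We make no empirical claims.

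## 4 Conclusion

Under standard smoothness conditions, two-group minimax AUC fairness admits a guarantee of local optimality at the optimal cost $\tilde\Theta(\epsilon^{-4})$. The same rate holds for any fixed number of groups when $d\le\epsilon^{-3/2}$. We have not determined the optimal dimension-free cost for eight or more risks.

# Appendix

## A Stochastic Estimators

All means are estimated from fresh samples by the geometric median of means. For a Euclidean random vector of variance at most $v$, this attains error $\alpha$ with probability $1-\delta$ from $O((1+v/\alpha^2)\log(2/\delta))$ samples (Minsker 2015).

We give the $j$-th mean or eigenvector estimate of a run conditional failure probability $\delta/(2j^2)$. All of them then succeed with probability at least $1-\delta$. Outside the proof of Lemma A.2 we work on this event. In each lemma, $\tilde O$ also hides logarithms of that lemma's parameters.

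The first estimator combines path-integrated differences (Fang et al. 2018) with integration of a sampled derivative, which Arjevani et al. (2020) use one order higher.

**Lemma A.1 (`Track`).** *Let $\theta_0,\theta_1,\dots$ be an adaptively chosen path of total length $\Lambda$ with at most $T$ steps, where $T\ge1$ is known. All $R_i(\theta_t)$ can be estimated online within $\alpha$ using $\tilde O(T+(1+\Lambda)\alpha^{-2})$ calls.*

*Proof.* A difference $R_i(\theta+u)-R_i(\theta)$ has two unbiased estimators. The difference of two independent sampled values has variance at most $2\sigma^2$. With $U$ uniform on $[0,1]$, the variable $\langle\nabla R_i(\theta+Uu;\xi),u\rangle$ has variance at most $(G^2+\sigma^2)\|u\|^2$. The smaller bound is $O(\min\{1,\|u\|^2\})=O(\|u\|)$.

Estimate $R_i(\theta_0)$ directly. If $t$ is an odd multiple of $2^j$, add an estimate of $R_i(\theta_t)-R_i(\theta_{t-2^j})$ to the estimate at time $t-2^j$. Each result is a sum of at most $2+\log_2T$ terms, so accuracy $\alpha/(2+\log_2T)$ per term suffices. For fixed $j$ the time intervals do not overlap, so their displacements sum to at most $\Lambda$. Summing over $j$ gives the bound. ∎

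Call a symmetric matrix $M$ *accessible at scale $b$* if, for every $\zeta>0$, we can use $O(1)$ calls to evaluate a random map $Y(\cdot;\xi)$ with
$$Y(0;\xi)=0,\qquad \mathbb E\|Y(w;\xi)-Y(w';\xi)\|^2\le b^2\|w-w'\|^2,\qquad\|\mathbb EY(w;\xi)-Mw\|\le\zeta\|w\|^2.$$
Then $\|M\|\le b$, and for a unit vector $u$ we can estimate $Mu$ within $\alpha\le b$ using $\tilde O(b^2/\alpha^2)$ calls. Scales add under sums and are preserved by compression to a subspace. A known matrix is accessible at the scale of its norm.

Under Assumptions 4 and 5, the matrix $\nabla^2R_i(\theta)/L$ is accessible at scale 1 through
$$Y(w;\xi)=\frac{\nabla R_i(\theta+\iota w;\xi)-\nabla R_i(\theta;\xi)}{L\iota},\qquad\iota=2L\zeta/\rho.$$
This map need not be linear in $w$. We therefore analyze the iteration of Oja (1982) by a coupling in the manner of Jin et al. (2017).

**Lemma A.2.** *If $M\in\mathbb R^{n\times n}$ is accessible at scale 1 and $\alpha\le1$, then $\tilde O(\alpha^{-2})$ calls give, with probability $1-\delta$, a unit vector $u$ with $u^\top Mu\ge\lambda_{\max}(M)-\alpha$.*

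*Proof.* Let $\lambda=\lambda_{\max}(M)$, with unit eigenvector $v$. Put $h=1/(20\sqrt T)$ and $\Gamma=(1+h\lambda)^T$. Draw $w_0\sim N(0,I_n)$ and iterate $w_t=w_{t-1}+hY(w_{t-1};\xi_t)$ for $T$ steps.

*Growth.* Let $\bar Y(w;\xi)=Y(w;\xi)-\mathbb EY(w;\xi)+Mw$. Let $\bar w_t$ and $\bar w'_t$ follow the iteration with $\bar Y$ and the same samples, starting from $w_0$ and from $w_0-2\langle v,w_0\rangle v$. These two sequences have the same law. Conditionally on $w_0$, their difference $D_t$ satisfies $\mathbb E\langle v,D_T\rangle=\Gamma\langle v,D_0\rangle$ and
$$\mathbb E\|D_T\|^2\le(1+2h\lambda+2h^2)^T\|D_0\|^2\le\Gamma^2e^{2Th^2/(1-h)^2}\|D_0\|^2\le1.006\,\Gamma^2\|D_0\|^2.$$
Since $D_0=2\langle v,w_0\rangle v$, Chebyshev's inequality gives $\|D_T\|\ge\Gamma|\langle v,w_0\rangle|$ except with probability $0.024$. Also $|\langle v,w_0\rangle|\ge1/20$ except with probability $0.04$. Equality of the laws now gives $\mathbb P(\|\bar w_T\|\ge\Gamma/40)\ge0.46$.

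Furthermore,
$$\mathbb E\|w_t-\bar w_t\|\le(1+h)\,\mathbb E\|w_{t-1}-\bar w_{t-1}\|+h\zeta\,\mathbb E\|\bar w_{t-1}\|^2,$$
while $\mathbb E\|\bar w_t\|^2\le2^tn$, $\mathbb E\|w_t\|\le2^t\sqrt n$ and $\Gamma\ge2^{-T}$. We can thus choose $\zeta$, depending only on $n$ and $T$, so that
$$\mathbb P(\|w_T\|\ge\Gamma/80)\ge0.45,\qquad \zeta\sum_{t<T}\mathbb E\|w_t\|\le1/20.$$

*Rayleigh quotients.* Put $u_t=w_t/\|w_t\|$ and $X_t=Y(w_{t-1};\xi_t)/\|w_{t-1}\|$. Both are set to zero at the absorbing state $0$. Since $X_t$ has conditional second moment at most 1, each of the following fails with probability at most $1/20$:

- $\|w_0\|^2\le20n$;
- $\sum_t\|X_t\|^2\le20T$;
- the martingale part of $\sum_t\langle u_{t-1},X_t\rangle$ is at most $\sqrt{20T}$;
- $\zeta\sum_{t<T}\|w_t\|\le1$.

Hence, with probability at least $1/4$,
$$\begin{aligned}2Th\lambda-2Th^2-\log(128000n)&\le\log\frac{\|w_T\|^2}{\|w_0\|^2}\le\sum_t\big(2h\langle u_{t-1},X_t\rangle+h^2\|X_t\|^2\big)\\&\le2h\sum_{t<T}u_t^\top Mu_t+2h(\sqrt{20T}+1)+20Th^2.\end{aligned}$$
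On this event the nonnegative numbers $\lambda-u_t^\top Mu_t$ have average $O(\log(2n)/\sqrt T)$. For a suitable $T=O(\alpha^{-2}\log^2(2n))$, a uniformly chosen iterate therefore has error at most $\alpha/2$ with probability at least $1/8$. Repeat $O(\log(2/\delta))$ times, estimate the Rayleigh quotients of the nonzero candidates within $\alpha/4$, and keep the best. ∎

**Lemma A.3.** *In the same setting, $M$ can be estimated within $5\alpha$ in operator norm using $\tilde O(n\alpha^{-2})$ calls.*

*Proof.* Estimate each column within $\alpha$, so that $\|\hat M-M\|_F^2\le n\alpha^2$. Now and after every update, project $\hat M$ in Frobenius norm onto the symmetric matrices of operator norm at most 1. This does not increase the Frobenius error.

Apply Lemma A.2 to $\pm(M-\hat M)$, which are accessible at scale 2, with accuracy $\alpha$. For both resulting vectors $u$, compute an estimate $\hat e$ of $e=u^\top(M-\hat M)u$ within $\alpha$. If $|\hat e|\le3\alpha$ for both, then $\|M-\hat M\|\le5\alpha$ and we stop. Otherwise add $\hat e\,uu^\top$ to $\hat M$ for a vector with $|\hat e|>3\alpha$, and repeat. An update changes the squared Frobenius error by $(\hat e-e)^2-e^2\le-3\alpha^2$. There are thus at most $n/3$ updates. ∎

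## B Subspace Search

Let $m=K+2$, and let $S(M)$ be the sum of the $m$ smallest eigenvalues of $M$. By Ky Fan's principle, $S(M)$ is the minimum of $\operatorname{tr}(U^\top MU)$ over *frames*, meaning matrices $U$ with $m$ orthonormal columns. For a subspace $W$ of dimension at least $m$, let $S_W(M)$ be the minimum over frames in $W$, and put
$$\operatorname{gap}_W(M)=S_W(M)-S(M)\ge0.$$
The gap is positively homogeneous, $2m$-Lipschitz in operator norm, and nonincreasing in $W$.

Fix $\beta\in(0,1]$ and a model
$$q(x)=\max_i\{c_i+g_i^\top x+\tfrac12x^\top H_ix\},\qquad\|H_i\|\le1.$$
On $\mathbb R^{1+d}$ define
$$A_0=\frac\beta2\begin{pmatrix}-2&0\\0&I\end{pmatrix},\qquad A_i=\begin{pmatrix}c_i&g_i^\top/2\\g_i/2&H_i/2\end{pmatrix},\qquad A(\mu)=\sum_{i=1}^K\mu_iA_i.$$
The $c_i$ and $g_i$ may be large, so we measure weights $\mu\in\mathbb R^K$ in the inner-product norm
$$|\mu|^2=\|\mu\|^2+\Big\|\sum\mu_ig_i\Big\|^2+\Big(\sum\mu_ic_i\Big)^2.$$
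Finally, set
$$\tau=\frac\beta{16},\qquad\kappa=\frac{\beta}{16\log\big((K+1)(1+\tau^{-2})\big)}.$$

**Lemma B.1.** *Let the subspace $V\subseteq\mathbb R^d$ contain every $g_i$, and let $W=\mathbb R\times V$ satisfy*
$$\operatorname{gap}_W(\nu A_0+A(\mu))\le\kappa/2\quad\text{for all }\nu\in[0,1],\ |\mu|\le22.\tag{4}$$
*If $q(x^*)\le-\beta/2$ for some $\|x^*\|\le1$, then $q(x)\le-\beta/8$ for some $x\in V$ with $\|x\|\le\sqrt2$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $W^\perp$. Let $y$ minimize
$$\Psi(y)=\kappa\log\sum_{i=0}^K\exp(y^\top A_iy/\kappa)+\kappa\log\big(1+\|\Pi y\|^2/\tau^2\big)$$
on the unit sphere. At the normalization of $(1,x^*)$, all $K+1$ forms are at most $-\beta/4$. Comparing the two values of $\Psi$ gives
$$y^\top A_iy\le\Psi(y)\le-\beta/4+\beta/16=-3\beta/16,\qquad i=0,\dots,K.\tag{5}$$

*Step 1: $y$ is a low eigenvector.* Let $\lambda_i\propto\exp(y^\top A_iy/\kappa)$ sum to one, and put
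$$t=\frac\kappa{\tau^2+\|\Pi y\|^2},\qquad A=\sum_{i=0}^K\lambda_iA_i,\qquad M=A+t\Pi.$$
Then $\nabla\Psi(y)=2My$ and
$$\nabla^2\Psi(y)\preceq2M+\frac4\kappa\sum_i\lambda_i(A_iy)(A_iy)^\top.$$
First-order optimality gives $My=\omega y$ for some $\omega$. Second-order optimality gives $h^\top(M-\omega I)h\ge0$ whenever $h$ is orthogonal to $y,A_0y,\dots,A_Ky$. Adding a multiple of $y$ to $h$ leaves this form unchanged. Thus $M-\omega I$ is positive semidefinite on a subspace of codimension at most $K+1$, and at most $m-1$ eigenvalues of $M$ lie strictly below $\omega$.

Some frame $U$ attaining $S(M)$ therefore has $y$ as a column. Since $\Pi$ vanishes on $W$,
$$S(A)+t\|\Pi y\|^2\le\operatorname{tr}(U^\top MU)=S(M)\le S_W(A).\tag{6}$$

*Step 2: the weights are covered by (4).* The entropy identity for the softmax gives
$$\sum_i\lambda_iy^\top A_iy\ge y^\top A_0y-\kappa\log(K+1)\ge-17\beta/16.$$
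This sum is negative by (5), and $0\le t\|\Pi y\|^2\le\kappa$. Hence $|\omega|=|y^\top My|\le2$. With $\mu=(\lambda_1,\dots,\lambda_K)$, projecting $My=\omega y$ onto $W$ gives $\|(I-\Pi)A(\mu)y\|\le3$.

Write $y=(y_0,w)$, $g=\sum\mu_ig_i\in V$ and $c=\sum\mu_ic_i$. Inequality (5) for $i=0$ implies $y_0^2>1/3$. The second block of $(I-\Pi)A(\mu)y$ gives $|y_0|\|g\|\le7$, so $\|g\|<13$. The first block gives $|y_0c|\le3+\|g\|/2$, so $|c|<17$. Hence $|\mu|\le22$.

*Step 3: projection.* By (4) and (6), $t\|\Pi y\|^2\le\kappa/2$, which means $\|\Pi y\|\le\tau$. The vector $\Pi y$ has zero first coordinate and its second block is orthogonal to every $g_i$. So $\|A_i\Pi y\|\le\tau/2$ for $i=0,\dots,K$.

Let $v=y-\Pi y=(y_0,w')$. Then
$$v^\top A_iv=y^\top A_iy-(y+v)^\top A_i\Pi y\le-3\beta/16+\tau=-\beta/8.$$
Set $x=w'/y_0\in V$. The inequality for $i=0$ gives $\|x\|^2<2$. The others give $q(x)\le-\beta/(8y_0^2)\le-\beta/8$. ∎

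A plain grid would enforce (4) at resolution $\kappa$. The next lemma, a noisy form of Dudley's construction, needs only the square root of that resolution.

**Lemma B.2.** *Let $1\le k\le K$, let $M_0,\dots,M_k$ be accessible at scale $b$, and put $M(z)=M_0+\sum_jz_jM_j$ for $z\in Z=[-1,1]^k$. For $\alpha\le b/2$, using $\tilde O((b/\alpha)^{k/2+2})$ calls we can find a subspace $W$ of dimension $\tilde O((b/\alpha)^{k/2})$ with $\operatorname{gap}_W(M(z))=O(\alpha)$ for all $z\in Z$.*

*Proof.* Rescale so that $b=1$. Each frame defines an affine function $l_U(z)=-\operatorname{tr}(U^\top M(z)U)$ with slope in $[-m,m]^k$. The convex functions $f(z)=-S(M(z))$ and $f_W(z)=-S_W(M(z))$ are the maxima of $l_U$ over all frames and over frames in $W$, respectively.

A *query* at $z$ applies Lemma A.2 to $-M(z)$ a total of $m$ times with accuracy $\alpha$, each time on the orthogonal complement of the vectors already found in that query. By eigenvalue interlacing, the resulting frame satisfies $l_U(z)\ge f(z)-m\alpha$. The query also estimates the slope $a$ of $l_U$ by $\hat a$, within $\alpha$. Its cost is $\tilde O(\alpha^{-2})$.

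For each $p$ in a $\sqrt\alpha$-net of $[-m-1,m+1]^k$ of size $O(\alpha^{-k/2})$, run the center-of-gravity method from $Z_1=Z$. That is, query the centroid $z_t$ of $Z_t$ and set
$$Z_{t+1}=\{z\in Z_t:\langle\hat a_t+z_t-p,\,z-z_t\rangle<0\}.$$
Stop when the volume falls below $\alpha^k\operatorname{vol}Z$. A halfspace bounded by a hyperplane through the centroid retains at most a fraction $1-1/e$ of a convex body (Grünbaum 1960), so each run has $O(\log(1/\alpha))$ steps. Let $W$ be the span of all frames from all runs. The bounds on dimension and cost follow.

For $p\in\mathbb R^k$, write $\phi=f+\frac12\|\cdot-p\|^2$ and $\phi_W=f_W+\frac12\|\cdot-p\|^2$, and put
$$D(p)=\min_Z\phi-\min_Z\phi_W\ge0.$$
First let $p$ be a net point and let $z^*$ minimize $\phi_W$. By volume, some $z\in(1-\alpha)z^*+\alpha Z$ is removed at some step $t$. Since the frame of that step lies in $W$,
$$\phi_W(z^*)+O(\alpha)\ge\phi_W(z)\ge\phi(z_t)-m\alpha+\langle a_t+z_t-p,\,z-z_t\rangle\ge\phi(z_t)-O(\alpha).$$
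Thus $D(p)=O(\alpha)$ on the net.

The function $D$ is a difference of two Moreau envelopes of convex functions, so its gradient is 2-Lipschitz. Being nonnegative on $\mathbb R^k$, it satisfies $\|\nabla D\|^2\le4D$. Consequently $D(p')\le(\sqrt{D(p)}+\|p'-p\|)^2$, and $D=O(\alpha)$ on all of $[-m-1,m+1]^k$.

Finally, given $z\in Z$, let $a$ be the slope of an $l_U$ attaining $f(z)$, and take $p=z+a$. Then $z$ minimizes $\phi$, and
$$\operatorname{gap}_W(M(z))=\phi(z)-\phi_W(z)\le D(p)=O(\alpha).\qquad∎$$

**Lemma B.3.** *Suppose the $c_i,g_i$ are known and the $H_i$ are accessible at scale 1. A subspace $V$ satisfying the hypotheses of Lemma B.1, of dimension $\tilde O(\beta^{-(K-1)/2})$, can be found with $\tilde O(\beta^{-(K-1)/2-2})$ calls.*

*Proof.* Take a basis $\mu^1,\dots,\mu^K$ orthonormal for $|\cdot|$, and put $B_j=22A(\mu^j)$. By the definition of $|\cdot|$, each $B_j$ is accessible at scale $O(1)$. Every $A(\mu)$ with $|\mu|\le22$ equals $B(z)=\sum z_jB_j$ for some $\|z\|_\infty\le1$.

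Let $\alpha=\kappa/C$ for a large constant $C=C(K)$, and consider $\nu A_0+B(z)$ with $\nu\in[0,1]$. After changing this matrix by $O(\alpha)$, we may assume $t=\|z\|_\infty\ge\alpha$. Choose $j$ with $2^{-j-1}<t\le2^{-j}$, and round $\nu/t$ down to a multiple $\nu'$ of $2^j\alpha/\beta$. Since $\|A_0\|=\beta$, we have $\|(\nu-t\nu')A_0\|\le\alpha$. Therefore
$$\operatorname{gap}_W(\nu A_0+B(z))\le t\operatorname{gap}_W\big(\nu'A_0+B(z/t)\big)+O(\alpha).$$

Here $2^j\le1/\alpha$ and $\nu'<2^{j+1}$. So $\nu'$ ranges over a fixed set of $O((\beta/\alpha)\log(1/\alpha))=\tilde O(1)$ values, and $\|\nu'A_0\|\le2\beta/\alpha=\tilde O(1)$. The point $z/t$ lies on one of the $2K$ facets of $[-1,1]^K$.

Apply Lemma B.2 with $k=K-1$ and $b=\tilde O(1)$ to every pair of a value $\nu'$ and a facet. Let $V$ be spanned by the $g_i$ and the last $d$ coordinates of all vectors found. Then $\mathbb R\times V$ contains all the resulting subspaces, and (4) holds when $C$ is large enough. ∎

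## C Convergence Analysis

**Definition of `Probe` and proof of Proposition 1.** Let $\hat R_i$ be the given value estimates. Estimate each $\nabla R_i(\theta)$ by $\hat g_i$ within $\gamma\eta$, at cost $\tilde O(1+\eta^{-2})$. Define $q$ by
$$c_i=\frac{\hat R_i-\max_j\hat R_j}{Ls^2},\qquad g_i=\frac{\hat g_i}{Ls},\qquad H_i=\frac{\nabla^2R_i(\theta)}L.$$
Let $Q(x)=(P(\theta+sx)-P(\theta))/(Ls^2)$. For $\|x\|\le2$, the value, gradient and Taylor errors give
$$|q(x)-Q(x)|\le2\gamma\beta+2\gamma\beta+\frac{4\rho s}{3L}\le6\gamma\beta.\tag{7}$$

The routine next chooses a subspace $V$ and estimates the compression of each $H_i$ to $V$ within $\gamma\beta$ in operator norm.

- *With Assumption 5.* Take $V=\mathbb R^d$ if $d\le m+\beta^{-(K-1)/2}$, and otherwise take $V$ from Lemma B.3. Then apply Lemma A.3. The cost is $\tilde O(\mathcal C(\beta))$.
- *Without Assumption 5.* Take $V=\mathbb R^d$ and $\iota=\gamma L\beta/(3\rho\sqrt d)$. Estimate the gradients at $\theta$ and at each $\theta+\iota e_j$ within $\rho\iota^2$. Difference quotients give each Hessian column within $3\rho\iota$, and hence $H_i$ within $\gamma\beta$ in Frobenius norm. Symmetrize the result. The cost is $\tilde O(d^3\beta^{-4})$.

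The estimated model $\hat q$ is within $2\gamma\beta$ of $q$ on $\{x\in V:\|x\|\le2\}$. The routine returns $u=sx$ if some $x$ in this set has $\hat q(x)\le-\beta/10$. Otherwise it returns no step.

For a returned step, (7) gives $Q(x)\le-\beta/10+8\gamma\beta\le-\beta/12$. This is the first alternative, because $Ls^2\beta=\eta s$.

Now suppose $Q(x^*)<-\beta$ for some $\|x^*\|\le1$. Then $q(x^*)\le-\beta/2$ by (7). By Lemma B.1, or trivially if $V=\mathbb R^d$, some admissible $x$ has $\hat q(x)\le-\beta/8+2\gamma\beta<-\beta/10$, and a step is returned. So if no step is returned, the second alternative holds. ∎

**Proof of Theorem 2.** Write $s_0=\epsilon/2L$. The smallest radius in $\mathcal S_2$ lies in $(s_0/2,s_0]$. Every probe has $\eta_p\le Ls$ and $\rho s^2\le9\cdot10^{-8}\epsilon\le\gamma\eta_p$, so Proposition 1 applies.

*Phase 1.* Each step has length at most $6r$ and lowers $P$ by at least $\eta_1r/4$. There are thus at most $4\Delta/(\eta_1r)=O(1/(\epsilon r))$ steps, of total length $O(1/\epsilon)$. By Lemma A.1, tracking costs $\tilde O(\epsilon^{-3}r^{-2})$. The phase ends at a point $\bar\theta$ with
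$$P(\bar\theta+u)\ge P(\bar\theta)-\epsilon r/200\quad\text{for all }\|u\|\le3r.\tag{8}$$

*Phase 2.* Let $\Sigma$ be the sum of the probe radii of the steps taken so far in this phase. The path has length at most $2\Sigma$, and $P$ has fallen by at least $\epsilon\Sigma/96$.

We claim that $\Sigma\le r/2$ throughout. If this holds before a step, then $\Sigma\le3r/2$ after it, so the new point lies within $3r$ of $\bar\theta$. Now (8) gives $\epsilon\Sigma/96\le\epsilon r/200$, which proves the claim by induction.

The phase therefore has at most $r/s_0$ steps and length at most $r$. Its tracking accuracy is of order $\epsilon^2$, so tracking costs $\tilde O(\epsilon^{-4})$.

*Total cost.* Since $r^2=O(\epsilon)$, we have $\epsilon^{-4}=O(\epsilon^{-3}r^{-2})$. The two phases together run $\tilde O(1/(\epsilon r))$ probes, each costing $\tilde O(\epsilon^{-2}+\mathcal C(\epsilon/r))$. This gives (1).

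*Local optimality.* At the output no probe returns a step. Given $\|u\|\le r$, let $s$ be the smallest radius in $\mathcal S_2$ with $s\ge\|u\|$. Then $s\le\max\{2\|u\|,s_0\}$ and $P(\theta+u)\ge P(\theta)-\epsilon s/8$. This proves (2).

*Stationarity.* The function $P+L\|\cdot-\theta\|^2$ is strongly convex, and its minimizer lies at distance $\|\nabla P_{1/2L}(\theta)\|/2L$ from $\theta$. Suppose this distance exceeds $s_0$. By convexity, the point $\theta'$ at distance $s_0$ along the segment to the minimizer satisfies
$$P(\theta')\le P(\theta)-Ls_0^2=P(\theta)-\epsilon s_0/2,$$
which contradicts (2). Hence $\|\nabla P_{1/2L}(\theta)\|\le\epsilon$.

*The nearby point.* As in Ekeland's variational principle, let $\hat\theta$ minimize $P+\epsilon\|\cdot-\theta\|$ on the ball of radius $r$ about $\theta$. By (2),
$$\epsilon\|\hat\theta-\theta\|\le P(\theta)-P(\hat\theta)\le\tfrac\epsilon4\max\{\|\hat\theta-\theta\|,s_0\},$$
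so $\|\hat\theta-\theta\|\le s_0/4$. For $\|u\|\le r/2$, the point $\hat\theta+u$ lies in the ball. Minimality and the triangle inequality give (3). ∎

## D Lower Bound

**Proof of Theorem 3.** We use Le Cam's two-point method. Let $f_\theta(x)=\theta x_1+x_2$, $\ell(v)=\log(1+e^{-v})$ and $\theta_0=0$. Choose a rational $p\in[27\epsilon^2,28\epsilon^2]$, and form a data set as follows.

- Every negative example is $(0,0)$.
- The positives of group $a$ are $(9\epsilon,0)$ and $(9\epsilon,1)$, in proportions $\frac12+p$ and $\frac12-p$.
- The positives of group $b$ are $(-9\epsilon,0)$ and $(-9\epsilon,1)$, in proportions $\frac12-p$ and $\frac12+p$.

The first three derivatives of $\ell$ are bounded by 1, and $P(0)\le\log2$. So for small $\epsilon$, Assumptions 1–5 hold with all constants equal to 1. With $u=9\epsilon\theta$, the four risks reduce to two:
$$R_a=(\tfrac12+p)\,\ell(u)+(\tfrac12-p)\,\ell(u+1),\qquad R_b=(\tfrac12-p)\,\ell(-u)+(\tfrac12+p)\,\ell(1-u).$$
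The difference $R_a-R_b$ is strictly decreasing and 2-Lipschitz in $u$. It equals $2p(\ell(0)-\ell(1))>3p/4$ at $u=0$, and it is negative at $u=1$. Its zero thus satisfies $p/3<u^*<1$, so $\theta^*=u^*/(9\epsilon)>\epsilon$.

We have $P=R_a$ to the left of $\theta^*$ and $P=R_b$ to the right. In both cases the arguments of $\ell$ are below 2, where $\ell'<-1/9$. Hence $|P'(\theta)|>\epsilon$ for all $\theta\ne\theta^*$.

If $|P'_{1/2L}(\theta)|\le\epsilon$, the proximal point of $\theta$ lies within $\epsilon/2$ of it and has a subgradient of size at most $\epsilon$. That point must be $\theta^*$, so $\theta>0$.

The second instance replaces $p$ by $-p$. This reflects $P$, so there a successful output is negative. The sign of the output therefore identifies the instance with probability at least $2/3$.

The whole function $\theta\mapsto(R_i(\theta;\xi))_i$ is determined by two independent bits, whose laws under the two instances have Kullback–Leibler divergence $O(p^2)$. By Pinsker's inequality, the test needs $\Omega(p^{-2})=\Omega(\epsilon^{-4})$ samples. ∎
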